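# Using One Dual Feasible Function per Median to Construct Lower Bounds with a Quality Guarantee for Metric Capacitated $p$-Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porumbel and Goncalves used Dual Feasible Functions (DFFs) to obtain feasible dual solutions for the Column Generation (CG) program of `Capacitated` $p$-`Median`. Their bound is always valid, but it can be an arbitrarily small fraction of the CG bound. This paper replaces their single DFF by one data-dependent function per median and proves a quality guarantee for metric distances. Consider $n$ vertices with one client each, and let $\Delta$ be the ratio of the largest to the smallest distance. For fixed $\varepsilon,\delta>0$, a randomized algorithm finds a feasible dual solution in an expected $n^2\,\mathrm{polylog}(n\Delta)$ real-number operations. Its value is at least $1-\varepsilon$ times the CG bound for the *same* number of medians and capacity $(1+\delta)Q$; if that bound is infinite, the solution certifies infeasibility. For equal demands no capacity slack is needed. In particular, the standard LP bound of metric $p$-`Median` can be approximated within $1-\varepsilon$ in time nearly linear in the size of the distance matrix. For general demands, any fixed ratio is NP-hard without the slack. Any fixed ratio also requires reading $\Omega(n^2)$ distances.

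*Keywords:* Dual Feasible Functions, Column Generation, Lower Bounds, $p$-Median, Tree Embeddings

## 1. Introduction

Dual Feasible Functions (DFFs) are a classical source of fast lower bounds (LBs) in cutting and packing. Given a capacity $Q$ and quantities $q_1,\dots,q_n$, a DFF $f:[0,1]\to[0,1]$ satisfies

$$\sum_{i=1}^n a_i f\left(\frac{q_i}{Q}\right)\le 1\quad\text{for all } \mathbf a\in\mathbb Z_+^n \text{ with } \sum_{i=1}^n a_iq_i\le Q. \tag{$\star$}$$

A Data-Dependent DFF (DDFF) only has to work for the instance at hand. We use this term in the broad sense of a conservative scale [7]: values are attached to the items, and $(\star)$ is required only for selections of the available items.

Porumbel and Goncalves [19] carried this tool over to Column Generation (CG) programs whose column costs are sums of distances. Their main result for `Capacitated` $p$-`Median` [19, Theorem 1] gives a feasible dual solution that adds a DFF term to a nearest-neighbour distance. It does not say how close the resulting LB is to the CG bound, and the ratio can be arbitrarily small (Proposition 1).

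Our goal is to recover almost all of the CG bound in about the time needed to read the distances. Write $Z(Q)$ for the CG bound with capacity $Q$ and $p$ medians. For metric distances of aspect ratio $\Delta$ and one client per vertex, Theorem 2 computes a dual solution whose value satisfies

$$(1-\varepsilon)\,Z\big((1+\delta)Q\big)\ \le\ LB\ \le\ Z(Q),$$

provided the left-hand side is finite. The expected time is $n^2\,(\varepsilon^{-1}\delta^{-1}\log(n\Delta))^{O(1)}$. If all demands are equal, $\delta$ disappears from both the guarantee and the time. Several clients per vertex are allowed, at a cost polynomial in the number of distinct multiplicities and in the logarithm of their sum.

The earlier approaches that we know each lose on one count.

- **Quality.** Without capacities, primal-dual and dual-fitting algorithms keep $p$ unchanged, but their guarantees are the factors 3 and 2 [11, 10]. Recent work on quadratic-time facility location [9] and on capacitated medians [5] concerns integer solutions and also gives constant factors.
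- **Number of medians.** Packing and covering methods [18] reach relative error $\varepsilon$, and Young [22] does so in nearly linear time for the facility location LP. If the cardinality constraint is priced by a multiplier $\mu$, this error is $\varepsilon(Z+p\mu)$. It corresponds to allowing $(1+\varepsilon)p$ medians, which can lose an unbounded factor (Proposition 1).
- **Time.** Cutting-plane methods [12], with pricing on rounded demands, reach the quality stated above. They use about $n$ pricing calls, each reading the distance matrix, so their time bound is cubic.

To our knowledge, a $1-\varepsilon$ guarantee for the given $p$ in near-quadratic time is new even without capacities.

The main idea is to split each dual constraint into two parts. The first is a DDFF inequality at the median. It contains all terms of the order of $\mu$, and it is imposed exactly. The second involves only terms of the order of the distances, and it may be slightly violated.

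Several ingredients are borrowed. The fact that dual values vary slowly in space underlies the smooth dual optimal inequalities of [8]. Geometric grouping goes back to [13], and writing a dynamic program as an LP is standard [16]. Turning crude Lipschitz potentials into accurate ones is the boosting technique for transshipment [20, 2, 23]. We also use tree embeddings [1, 4], capped exponential weights [21] and the LP solver of [6].

Section 2 develops the dual model and proves that it is valid and contains a good solution. Section 3 shows how to optimize it and proves the main theorem. Section 4 examines the limits of the result, and Section 5 concludes. Appendix A constructs the trees used by the algorithm.

## 2. DFF Bounds for Metric `Capacitated` $p$-`Median`

### 2.1. Problem Introduction and the Single-Function Bound

Let $V=[1..n]$, with $n\ge2$. We assume that $d$ is a metric on $V$, scaled so that $1\le d_{ij}\le\Delta$ for $i\ne j$. Vertex $i$ has a demand $q_i\in[0,Q]$ and a multiplicity $b_i\in\mathbb Z_+$. Put $B=\sum_i b_i$, and let $\beta$ be the number of distinct values among the $b_i$. Classical instances have $\mathbf b=\mathbf 1$, so that $\beta=1$. The number of medians is an integer with $1\le p<B$; for $p\ge B$ the optimum is zero.

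We write $q(S)=\sum_{i\in S}q_i$ and $d(S,j)=\sum_{i\in S}d_{ij}$. Running times count operations on real numbers, including rounding, exponentials and logarithms.

#### 2.1.1. The Set-Covering Formulation

We use the model of [19, (2.3a)–(2.3b)], which is close to that of [15]. A *cluster* is a set $S\subseteq V$ with $q(S)\le Q$, and its cost is $\min_{j\in V}d(S,j)$. Several medians may share a vertex. The primal LP is

$$\min\Big\{\sum_S x_S\min_j d(S,j):\ \sum_{S\ni i}x_S\ge b_i\ \ \forall i\in V,\quad \sum_S x_S\le p,\quad \mathbf x\ge \mathbf 0\Big\}. \tag{2.1a}$$

Its dual is

$$\max\Big\{\mathbf b^\top\mathbf y-p\mu:\ \sum_{i\in S}(y_i-d_{ij})\le\mu\ \text{ for all clusters } S \text{ and all } j\in V,\quad \mathbf y\ge\mathbf 0,\ \mu\ge0\Big\}. \tag{2.1b}$$

The common optimum is $Z(Q)$, with $Z(Q)=+\infty$ if (2.1a) is infeasible.

Two estimates will be useful. The solution $\mathbf y=\mathbf 1$, $\mu=1$ is feasible for every capacity, so $Z(Q)\ge B-p\ge1$. If (2.1a) is feasible, dropping clients from clusters makes all covering constraints tight, so $Z(Q)\le B\Delta$. A dual value above $B\Delta$ therefore proves infeasibility.

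#### 2.1.2. An Introductory Example

Given an integer $k$ and a (D)DFF $f$, Theorem 1 of [19] sets

$$y_i=\alpha f\left(\frac{q_i}{Q}\right)+\frac{k}{k+1}\min_{j\ne i}d_{ij}\qquad\text{whenever } q_i\le Q/k,$$

and leaves the other $y_i$ as variables. Its conditions include $0\le\alpha\le\mu$. They also require that, on any cluster made of the other vertices, the variables sum to at most the cost of the cluster.

**Proposition 1.** *For all $p\ge1$ and $\Delta\ge1$, there is a metric instance with $n=2p+2$ and $\mathbf q=\mathbf b=\mathbf 1$ such that $Z(Q)\ge2\Delta$, while every solution given by [19, Theorem 1] has value at most $n$. With $p+1$ medians, the CG bound of this instance is at most $p+1$.*

*Proof.* Take $p+1$ pairs of vertices, with distance 1 inside a pair and $\Delta$ between pairs, and let $Q=n$. The solution $y_i=\Delta$, $\mu=2\Delta$ is feasible and has value $2\Delta$. One median per pair costs $p+1$.

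In a solution from [19], singleton clusters force the remaining variables to be zero. Since $V$ is a cluster, $(\star)$ bounds the sum of the DFF terms by $\alpha$. The value is thus at most $\alpha+n-p\mu\le n$. □

### 2.2. A Dual Model with One DDFF per Median

Fix $\varepsilon\in(0,\frac12)$ and $\delta\in(0,1]$. In the *equal-demand case*, take $\delta=0$ instead. Put

$$\eta=\frac{\varepsilon}{6},\qquad \delta'=\frac{\delta}{4},\qquad Q^+=(1+\delta')Q,\qquad \zeta=\min\{Z((1+\delta)Q),\,2B\Delta\}\ge1.$$

We call a quantity *moderate* if it is bounded by a fixed polynomial in $\beta$, $1/\varepsilon$, $1/\delta$ and $\log(nB\Delta)$. The parameter $1/\delta$ is omitted in the equal-demand case.

**Types.** In the equal-demand case, let $\tilde q_i=q_i$. Otherwise, let $\tilde q_i=0$ if $q_i\le\delta'Q/n$, and round every other demand down to a value $\tilde q_i$ of the form $Q(1+\delta')^{-h}$ with $h\in\mathbb Z_+$. Then $\tilde q_i\le q_i\le(1+\delta')\tilde q_i+\delta'Q/n$. Since $(1+\delta')^2+\delta'\le1+\delta$,

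$$q(S)\le Q\ \Rightarrow\ \tilde q(S)\le Q,\qquad\quad \tilde q(S)\le Q^+\ \Rightarrow\ q(S)\le(1+\delta)Q. \tag{2.2}$$

Two vertices have the same *type* if they have the same pair $(\tilde q_i,b_i)$. The types partition $V$ into $V_1,\dots,V_K$, where $K$ is moderate. Let $t(i)$ be the type of $i$.

**Rings and blocks.** Let $L=\lfloor\log_2\Delta\rfloor+1$. A *ring* of the median $j$ is a non-empty set

$$G=\{i\in V_t:\ r_G\le d_{ij}<2r_G\},\qquad t\in[1..K],\quad r_G\in\{1,2,4,\dots,2^{L-1}\}.$$

The rings of $j$ partition $V\setminus\{j\}$. Rings of different medians are regarded as different objects. For each ring, define breakpoints by $c_0=0$ and

$$c_{h+1}=\min\big\{|G|,\ c_h+\max(1,\lfloor\eta c_h\rfloor)\big\},$$

stopping at $|G|$. Then $c_1=1$, and there are $O(\eta^{-1}\log n)$ breakpoints.

We represent $G$ by a list of $|G|$ *virtual items*, each weighing the rounded demand of type $t$. Positions $c_{h-1}+1,\dots,c_h$ form the *ring block* $\kappa=(G,h)$, which has $m_\kappa=c_h-c_{h-1}$ items. The median $j$ has one further block, consisting of a single item of weight $\tilde q_j$ that represents $j$ itself. Each median thus has $n$ virtual items in a moderate number of blocks.

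**Variables.** Besides $\mu$, the model has a *price* $Y_t(j)$ for every type $t$ and vertex $j$, and a *discount* $\lambda_\kappa$ for every ring block. Its *value* is $\sum_i b_iY_{t(i)}(i)-p\mu$.

An item in a ring block $\kappa$ of median $j$ and type $t$ has profit $u_\kappa=Y_t(j)-\lambda_\kappa$. The item representing $j$ has profit $Y_{t(j)}(j)$. Let $\Gamma_j(C)$ be the largest profit of a set of virtual items of $j$ with total weight at most $C$. It is a maximum of linear functions of the variables, hence convex. For $\mu>0$, the condition $\Gamma_j(Q)\le\mu$ says that the values $\max(0,u_\kappa)/\mu$ form a DDFF on these items.

Finally, let $\Lambda_G(c)$ be the total discount of the first $c$ items of the ring $G$. For $i\ne j$ and $t=t(i)$, put

$$e_{ij}=d_{ij}+Y_t(j)-Y_t(i),\qquad\text{so that}\qquad Y_t(i)-d_{ij}=Y_t(j)-e_{ij}. \tag{2.3}$$

**Theorem 1.** *The solution*

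$$y_i=\frac{\max(0,\,Y_{t(i)}(i))}{1+5\eta}\quad\forall i\in V,\qquad\quad \mu'=\frac{\mu}{1+5\eta}$$

*is feasible in (2.1b) whenever the following conditions hold:*

$$\Gamma_j(Q)\le\mu\qquad\forall j\in V, \tag{2.4}$$

$$0\le\lambda_{G,h}\le4r_G\qquad\forall (G,h), \tag{2.5}$$

$$\Lambda_G(c_h)\le\sum_{i\in U}e_{ij}+\eta\,c_hr_G\qquad\forall (G,h),\ \forall U\subseteq G\text{ with }|U|=c_h. \tag{2.6}$$

*In (2.6), $j$ is the median of $G$.*

*Proof.* Fix a cluster $S$ and a median $j$. Consider a ring $G$ of $j$ with $c=|S\cap G|\ge1$, and write $r=r_G$. Let $c_h$ be the largest breakpoint not exceeding $c$. The definition of the breakpoints gives $c-c_h\le\eta c$. Conditions (2.5) and (2.6) for $c_1=1$ give $e_{ij}\ge-\eta r$ for all $i\in G$.

Choose any $U\subseteq S\cap G$ of size $c_h$. Then

$$\begin{aligned}
\Lambda_G(c)&\le\Lambda_G(c_h)+4r(c-c_h)\\
&\le\sum_{i\in U}e_{ij}+\eta c_hr+4\eta cr\\
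&\le\sum_{i\in S\cap G}e_{ij}+\eta(c-c_h)r+\eta c_hr+4\eta cr\\
&\le\sum_{i\in S\cap G}e_{ij}+5\eta\,d(S\cap G,j).
\end{aligned}$$

By (2.3), the sum $\sum_{i\in S\cap G}(Y_{t(i)}(i)-d_{ij})$ therefore exceeds the profit of the first $c$ virtual items of $G$ by at most $5\eta\,d(S\cap G,j)$.

Select these items in every ring, together with the item representing $j$ if $j\in S$. The selection has weight $\tilde q(S)\le Q$, so its profit is at most $\mu$ by (2.4). Hence

$$\sum_{i\in S}Y_{t(i)}(i)\le\mu+(1+5\eta)\,d(S,j).$$

Apply this inequality to the cluster $\{i\in S:Y_{t(i)}(i)>0\}$ and divide by $1+5\eta$. This gives $\sum_{i\in S}y_i\le\mu'+d(S,j)$. The empty selection in (2.4) gives $\mu'\ge0$. □

The error in this proof is a multiple of the distances and does not involve $\mu$. It can therefore be removed by scaling $\mathbf y$ and $\mu$ together, which changes the value only by the factor $1+5\eta$.

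#### 2.2.1. The Model Contains a Solution of Value $\zeta$

Put $M_0=3(K+1)!\,(nB)^{K+1}\Delta$. Its logarithm is moderate.

**Proposition 2.** *There is a point $(Y,\lambda,\mu)$ of value at least $\zeta$, with all entries in $[-M_0,M_0]$, such that:*

*(i) $|Y_t(i)-Y_t(j)|\le d_{ij}$ for all $t,i,j$;*

*(ii) (2.5) holds, and (2.6) holds without the term $\eta c_hr_G$;*

*(iii) $\Gamma_j(Q^+)\le\mu$ for all $j$.*

*Proof.* Let $\mathcal P$ be the set of non-negative $(\mathbf y,\mu)$ that satisfy $\mathbf b^\top\mathbf y-p\mu\ge\zeta$ and

$$\sum_{i\in S}(y_i-d_{ij})\le\mu\qquad\forall j\in V,\ \forall S\subseteq V\text{ with }\tilde q(S)\le Q^+. \tag{2.7}$$

By (2.2), every dual solution for capacity $(1+\delta)Q$ satisfies (2.7), so $\mathcal P$ is non-empty.

**Smoothing.** Choose a point of $\mathcal P$ that minimizes $\sum_iy_i^2$. It exists because $0\le\mu\le\mathbf b^\top\mathbf y/p$ on $\mathcal P$. We claim that

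$$|y_i-y_{i'}|\le d_{ii'}\qquad\text{whenever } t(i)=t(i'). \tag{2.8}$$

Suppose that $g=(y_i-y_{i'}-d_{ii'})/2>0$, and move the amount $g$ from $y_i$ to $y_{i'}$. Non-negativity and the objective value are preserved, and $\sum_iy_i^2$ decreases.

The left-hand side of (2.7) increases only if $i'\in S$ and $i\notin S$. In that case, the triangle inequality gives

$$y_{i'}+g-d_{i'j}\ \le\ y_i-d_{ii'}-d_{i'j}\ \le\ y_i-d_{ij}.$$

The new constraint thus follows from the old one for $S\setminus\{i'\}\cup\{i\}$, a set of the same rounded weight. The new point lies in $\mathcal P$, which contradicts minimality and proves (2.8).

**Bounding.** Fix the offsets $o_i=y_i-\min_{i'\in V_{t(i)}}y_{i'}\in[0,\Delta]$. Consider all $(\mathbf z,\mu)\in\mathbb R_+^{K+1}$ for which the values $z_{t(i)}+o_i$ and $\mu$ give a point of $\mathcal P$. They form a non-empty polyhedron in the non-negative orthant, so there is a vertex.

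The defining inequalities have integer coefficients of absolute value at most $nB$. Their right-hand sides have absolute value at most $2nB\Delta$. By Cramer's rule, the coordinates of the vertex are at most $2(K+1)!\,(nB)^{K+1}\Delta$. We may therefore assume that $(\mathbf y,\mu)\in\mathcal P$ satisfies (2.8) and has entries at most $M_0$.

**Prices and discounts.** Put $Y_t(j)=\max_{i\in V_t}(y_i-d_{ij})\in[-\Delta,M_0]$. The triangle inequality gives (i), and (2.8) gives $Y_{t(i)}(i)=y_i$. By (i), every vertex $i$ in a ring $G$ of $j$ satisfies $0\le e_{ij}\le2d_{ij}\le4r_G$.

List the vertices of $G$ by increasing $e_{ij}$. Assign those in positions $c_{h-1}+1,\dots,c_h$ to the block $(G,h)$, and let $\lambda_{G,h}$ be the mean of their values $e_{ij}$. Then (2.5) holds, and $\Lambda_G(c_h)$ is the sum of the $c_h$ smallest values $e_{ij}$ in $G$. This proves (ii).

For (iii), consider virtual items of $j$ with total weight at most $Q^+$. If $a$ of them belong to a ring block $\kappa$, replace them by the first $a$ vertices assigned to $\kappa$. These vertices have mean $e_{ij}$ at most $\lambda_\kappa$. By (2.3), their total $y_i-d_{ij}$ is at least $a\,u_\kappa$. Replace the item representing $j$, if selected, by $j$ itself. We obtain a set of distinct vertices with the same rounded weight, so (2.7) bounds the profit by $\mu$. □

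#### 2.2.2. Replacing the Pricing by a Small Linear System

Checking (2.4) is a knapsack problem. The room between $Q$ and $Q^+$ allows us to replace it by a few linear inequalities.

**Lemma 1.** *There is a moderate $\tau_0$ with the following property. For each median $j$, one can construct at most $\tau_0$ linear inequalities in $\mu$, the profits of the blocks of $j$, and at most $\tau_0$ auxiliary variables. Their coefficients have absolute value at most $n$, and:*

*(a) every solution satisfies $\Gamma_j(Q)\le\mu$;*

*(b) if $\Gamma_j(Q^+)\le\mu$, the system has a solution with auxiliary values in $[0,\mu]$;*

*(c) if all profits are non-positive and $\mu=2n+\tau_0+1$, some auxiliary values in $[0,\mu]$ satisfy every inequality with slack at least 1.*

*Proof.* **Equal demands.** Here $Q^+=Q$. Let $\bar Q\in[1..n]$ be the largest size of a cluster. Use the system

$$z_0\ge0,\qquad z_\kappa\ge0,\qquad z_\kappa\ge u_\kappa-z_0,\qquad \bar Qz_0+\sum_\kappa m_\kappa z_\kappa\le\mu,$$

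where $\kappa$ runs over all blocks of $j$. The polytope $\{0\le a_\kappa\le m_\kappa,\ \sum_\kappa a_\kappa\le\bar Q\}$ is integral. By LP duality, the system is solvable exactly when $\Gamma_j(Q)\le\mu$. Its last inequality bounds all auxiliary values by $\mu$. For (c), set them all to 1.

**General demands.** Split each block into $O(\log n)$ bundles of $1,2,4,\dots$ items and a remainder. Every count in $[0..m_\kappa]$ is then obtained by some choice of bundles. Number all bundles of $j$ from 1 to $R$, where $R$ is moderate. If bundle $s$ has profit $\pi_s$ and weight $w_s$, put

$$\omega_s=\left\lfloor\frac{Rw_s}{\delta'Q}\right\rfloor,\qquad \Omega=\left\lfloor\frac{R}{\delta'}\right\rfloor.$$

A set of bundles of weight at most $Q$ has $\sum\omega_s\le\Omega$. Conversely, a set with $\sum\omega_s\le\Omega$ has weight at most $(\Omega+R)\delta'Q/R\le Q^+$. The optimum of the rounded knapsack problem therefore lies between $\Gamma_j(Q)$ and $\Gamma_j(Q^+)$.

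For $s\in[1..R]$ and $v\in[0..\Omega]$, impose

$$z_{0,v}\ge0,\qquad z_{s,v}\ge z_{s-1,v},\qquad z_{s,v}\ge z_{s-1,v-\omega_s}+\pi_s\ \ (\text{if }\omega_s\le v),\qquad \mu\ge z_{R,\Omega}.$$

By induction on $s$, the least solution of the first three families is the usual dynamic programming table. Its entries lie between 0 and $z_{R,\Omega}$, which is the rounded optimum. This proves (a) and (b). For (c), take $z_{s,v}=s+1$. □

## 3. Optimizing the Model in Near-Quadratic Time

Conditions (2.4)–(2.5) concern one median at a time, apart from the shared variable $\mu$. We keep them exact and treat (2.6) by exponential weights. This requires prices that vary slowly in space, which we enforce along trees.

### 3.1. Trees and Tree Programs

For a spanning tree $T$ on $V$, let $d_T(i,j)$ be the length, measured by $d$, of the tree path from $i$ to $j$. The next lemma is a variant of known tree embeddings [1, 4]. It is proved in Appendix A because we need its running time.

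**Lemma 2.** *In expected time $n^2\log^{O(1)}(n\Delta)$, one can construct a list $\mathcal T$ of $n$ spanning trees on $V$ such that*

$$\frac1n\sum_{T\in\mathcal T}d_T(i,j)\le\theta\,d_{ij}\quad\forall i,j\in V,\qquad\text{where }\theta=O(L\log^3n).$$

We also use the following result of Dong, Lee and Ye [6, Theorem 1.1].

> Consider $\min\{c^\top x: Ax=b,\ \ell\le x\le u\}$, where $A$ has full row rank and $N$ columns. Join two rows by an edge if some column is non-zero in both. Suppose that a tree decomposition of this graph of width $\tau$ is given, and that some $x$ with $Ax=b$ satisfies $\ell+r\le x\le u-r$. Let $R=\|u-\ell\|_2$ and $0<\gamma\le\frac12$. Then a feasible point whose value is within $\gamma\|c\|_2R$ of the optimum can be found in expected time $\widetilde O(N\tau^2\log(R/(\gamma r)))$.

A *tree program of width $\tau$* is an LP associated with a rooted tree on $n$ nodes. It has one global variable and one arbitrary global inequality. In addition, each node owns at most $\tau$ variables and at most $\tau$ inequalities. The inequalities of a node involve only its own variables, those of its parent and the global variable. All variables are restricted to $[-M,M]$, where $M\ge2$.

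**Lemma 3.** *Suppose that all data of a tree program have absolute value at most $M$, and that some point satisfies all inequalities and bounds with slack at least $\frac12$. Then a feasible point within $\eta$ of the optimal value can be found in expected time $n\,(\tau\log(nM/\eta))^{O(1)}$.*

*Proof.* Replace each node with $c\ge2$ children by a path of $c$ nodes, each adopting one child. The top node of the path keeps the inequalities. The new tree has at most $2n$ nodes, each with at most two children.

Give each path node a copy of the variables of the original node, and give every node a copy of the global variable. Tie adjacent copies by equations, owned by the lower node. Every non-global row can now be written in the variables of its owner and of the owner's parent.

Turn each inequality into an equation with its own slack variable in $[0,(n\tau+3)M^2]$. This upper bound exceeds every possible slack by more than $\frac12$, so we may take $r=\frac12$. The rows are independent, because the slack variables are private and the ties form a forest.

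Let the bag of a node contain its rows, the rows of its children and the global row. All rows containing a variable of this node lie in its bag. The bags containing any given row form a connected subtree. We thus have a tree decomposition of width $O(\tau)$ for an LP with $O(n\tau)$ variables. Apply the quoted result with $\gamma=\eta/(n\tau M)^{O(1)}$. □

### 3.2. The Main Bound

**Theorem 2.** *Consider a `Capacitated` $p$-`Median` instance with $1\le p<B$. Suppose that $d$ is a metric with $1\le d_{ij}\le\Delta$ for $i\neq j$, and that the multiplicities take $\beta$ distinct values. Let $\varepsilon\in(0,\frac12)$ and $\delta\in(0,1]$. A randomized algorithm returns a solution $(\mathbf y,\mu)$ that is feasible in (2.1b) for capacity $Q$ and satisfies*

$$\mathbf b^\top\mathbf y-p\mu\ \ge\ (1-\varepsilon)\min\{Z((1+\delta)Q),\ 2B\Delta\}.$$

*Its expected running time is $n^2\big(\beta\,\varepsilon^{-1}\delta^{-1}\log(nB\Delta)\big)^{O(1)}$.*

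*If all demands are equal, the same holds with $Z(Q)$ in place of $Z((1+\delta)Q)$, and without $\delta^{-1}$ in the running time.*

The minimum equals $Z((1+\delta)Q)$ whenever this bound is finite. Otherwise the returned value exceeds $B\Delta$ and proves that the instance is infeasible.

*Proof.* We compute a point of value at least $(1-\eta)\zeta$ that satisfies (2.4)–(2.6). Let $\xi$ denote the vector of all variables: $Y$, $\lambda$, $\mu$ and the auxiliary variables of Lemma 1.

**Step 1: weights for (2.6).** For a ring block $\kappa=(G,h)$ of median $j$ and a vertex $i\in G$, define the affine function

$$a_{\kappa,i}(\xi)=\frac1{r_G}\left(\frac{\Lambda_G(c_h)}{c_h}-e_{ij}\right).$$

There are $N=O(n^2\eta^{-1}\log n)$ such pairs $(\kappa,i)$. Let $W$ be the polytope of probability vectors $w$ on these pairs such that

$$w_{\kappa,i}\le\frac1{c_h}\sum_{i'\in G}w_{\kappa,i'}\qquad\forall \kappa=(G,h),\ \forall i\in G.$$

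The polytope $\{x\in[0,1]^G:\sum_ix_i=c_h\}$ is integral. Hence $W$ is the convex hull of the uniform distributions on the sets $\{\kappa\}\times U$ with $U\subseteq G$ and $|U|=c_h$. It follows that (2.6) is equivalent to

$$\max_{w\in W}\ w^\top a(\xi)\le\eta. \tag{3.1}$$

For the same reason, the point of Proposition 2 satisfies $w^\top a(\xi)\le0$ for all $w\in W$.

**Step 2: responding to given weights.** Put $M=M_0+\tau_0$. For $w\in W$ and $T\in\mathcal T$, let $P(T,w)$ be the LP that maximizes the value of $\xi$ subject to:

- the bounds (2.5) and the systems of Lemma 1 for all medians;
- $|Y_t(i)-Y_t(j)|\le d_{ij}$ for all types $t$ and all edges $\{i,j\}$ of $T$;
- $w^\top a(\xi)\le0$ and $\|\xi\|_\infty\le M$.

This is a tree program of moderate width, with global variable $\mu$. Its data have absolute value at most $M$, and $\log M$ is moderate. By Proposition 2 and Lemma 1(b), its optimum is at least $\zeta$.

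To obtain a point with slack $\frac12$, take $Y=0$, $\lambda_{G,h}=r_G/2$, $\mu=2n+\tau_0+1$ and the auxiliary values of Lemma 1(c). At this point $e_{ij}=d_{ij}\ge r_G$, so every $a_{\kappa,i}$ is at most $-\frac12$. The remaining slacks follow from $r_G\ge1$, $d_{ij}\ge1$ and $M_0\ge2n+2$.

Lemma 3 thus gives a feasible point of $P(T,w)$ with value at least $\zeta-\eta\ge(1-\eta)\zeta$. Let $\xi(w)$ be the average of these points over the $n$ trees. By Lemma 1(a) and convexity,

$$\xi(w)\text{ satisfies (2.4) and (2.5), has value at least }(1-\eta)\zeta,\text{ and } w^\top a(\xi(w))\le0. \tag{3.2}$$

The prices computed for $T$ satisfy $|Y_t(i)-Y_t(j)|\le d_T(i,j)$ for all $i,j$. By Lemma 2, the averaged prices satisfy $|Y_t(i)-Y_t(j)|\le\theta d_{ij}$. For $i\in G$ we have $d_{ij}\in[r_G,2r_G)$ and $\Lambda_G(c_h)/c_h\in[0,4r_G]$. Therefore

$$\|a(\xi(w))\|_\infty\le\rho,\qquad\text{where }\rho=2\theta+3. \tag{3.3}$$

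This bound does not depend on $\mu$.

**Step 3: updating the weights.** Let $H$ denote entropy, and put

$$\Psi(A)=\max_{w\in W}\{w^\top A+H(w)\},\qquad \sigma=\frac{\eta}{\rho^2},\qquad I=\left\lceil\frac{2\rho^2\ln N}{\eta^2}\right\rceil.$$

Start with $A^0=0$. In round $s=1,\dots,I$, let $w^s$ attain $\Psi(A^{s-1})$, compute $\xi^s=\xi(w^s)$, and set $A^s=A^{s-1}+\sigma a(\xi^s)$. Let $\bar\xi$ be the average of $\xi^1,\dots,\xi^I$.

By Pinsker's inequality, $H$ is 1-strongly concave on probability vectors for the norm $\|\cdot\|_1$. Since $w^s$ is the maximizer over the convex set $W$, every $w\in W$ satisfies

$$w^\top A^{s-1}+H(w)\le\Psi(A^{s-1})-\tfrac12\|w-w^s\|_1^2.$$

By (3.2) and (3.3), we also have $\sigma\,w^\top a(\xi^s)\le\sigma\rho\|w-w^s\|_1$. Adding the two inequalities and maximizing over $w$ gives

$$\Psi(A^s)\le\Psi(A^{s-1})+\tfrac12\sigma^2\rho^2.$$

Now $\Psi(0)\le\ln N$ and $H\ge0$. Moreover, $A^I=\sigma I\,a(\bar\xi)$ because $a$ is affine. Hence

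$$\max_{w\in W}w^\top a(\bar\xi)\ \le\ \frac{\ln N}{\sigma I}+\frac{\sigma\rho^2}{2}\ \le\ \eta.$$

So $\bar\xi$ satisfies (3.1), that is, (2.6). By (3.2) and convexity, it also satisfies (2.4)–(2.5) and has value at least $(1-\eta)\zeta$. Theorem 1 turns it into a feasible solution of (2.1b) with value at least

$$\frac{1-\eta}{1+5\eta}\,\zeta\ \ge\ (1-6\eta)\zeta\ =\ (1-\varepsilon)\zeta.$$

**Step 4: running time.** To compute the maximizer in $\Psi(A)$, write $w_{\kappa,i}=\pi_\kappa x_{\kappa,i}$. Here $\pi$ is a probability vector on the ring blocks, and $x_\kappa$ is a probability vector on $G$ with entries at most $1/c_h$. Since $H(w)=H(\pi)+\sum_\kappa\pi_\kappa H(x_\kappa)$, each $x_\kappa$ separately maximizes $x_\kappa^\top A_\kappa+H(x_\kappa)$.

The optimality conditions give $x_{\kappa,i}=\min\{1/c_h,\ \nu_\kappa \exp(A_{\kappa,i})\}$. The normalizing factor $\nu_\kappa$ is found by sorting and one scan. If $v_\kappa$ is the resulting maximum, then $\pi_\kappa$ is proportional to $\exp(v_\kappa)$. Computing $w^s$, the coefficients of the global inequality and the vector $a(\xi^s)$ thus takes $O(N\log n)$ operations.

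Each round also solves $n$ tree programs, each in expected time $n$ times a moderate factor. The number $I$ of rounds is moderate. Building the rings, the systems and the trees takes $n^2$ times a moderate factor as well. □

**Corollary 1.** *For metric distances in $[1,\Delta]$ and $\mathbf q=\mathbf b=\mathbf 1$, a feasible instance admits a dual solution of value at least $(1-\varepsilon)Z(Q)$ that can be computed in expected time $n^2(\varepsilon^{-1}\log(n\Delta))^{O(1)}$. For $Q=n$, this approximates the standard LP bound of uncapacitated metric $p$-`Median`.*

*Proof.* The first claim is the equal-demand case of Theorem 2. For $Q=n$, the convex hull of the clusters is $[0,1]^n$. Summing the columns served by each median $j$ then turns (2.1a) into the standard LP, whose constraints are $\sum_jx_{ij}\ge1$, $0\le x_{ij}\le z_j$ and $\sum_jz_j\le p$. □

## 4. Theoretical Evaluation: Running Time and Capacity Slack

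Neither the quadratic time nor the capacity slack of Theorem 2 can be removed. The first statement below is a standard query argument, in the spirit of [17].

**Proposition 3.** *Fix $\gamma\in(0,1]$, and consider the task of computing a number in $[\gamma Z(Q),Z(Q)]$ for feasible metric instances with $\mathbf b=\mathbf 1$.*

*(a) Any algorithm that succeeds with probability at least $2/3$ must read $\Omega(n^2)$ distances, even for unit demands.*

*(b) For general demands, the task is NP-hard.*

*Proof.* (a) Take unit demands, $Q=2$, $p=n-1$ and a constant $\Delta>1/\gamma$. If all distances between distinct vertices equal $\Delta$, the solution $y_i=\mu=\Delta$ gives $Z(Q)\ge\Delta$. If one uniformly random pair is placed at distance 1, then $d$ remains a metric and $Z(Q)\le1$. The algorithm must distinguish these cases. With $o(n^2)$ queries, it reads the modified entry with probability $o(1)$.

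(b) Consider a `Partition` instance with positive integers $q_1,\dots,q_m<Q$ of total $2Q$. Place $m$ vertices with these demands at mutual distance 1. Add a vertex $0$ of demand zero at distance $\Delta=\lceil mQ/\gamma\rceil$ from all of them, and let $p=3$.

The instance is feasible. Fill one cluster until an item does not fit, put that item in a second cluster, and put everything else in a third.

If a partition exists, then $Z(Q)\le m$. Otherwise every cluster has weight at most $Q-1$. Take $y_0=\mu=\Delta$ and $y_i=\Delta q_i/(Q-1)\le\Delta$ for $i\ge1$. For the median $0$, only vertex $0$ contributes positively to a dual constraint, and it contributes $\Delta$. For any other median, vertex $0$ contributes zero and the others contribute at most $\Delta$ in total. This solution is thus feasible, and its value is $2\Delta/(Q-1)>m/\gamma$. □

For integer demands and integer $Q$, one can still remove the slack by taking $\delta=1/(2Q)$. This multiplies the running time by a polynomial in $Q$.

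## 5. Conclusions

The single-function bound of [19] can fall short of the CG bound by any factor. On metric instances, one DDFF per median recovers a $1-\varepsilon$ fraction of the CG bound for the given $p$. The comparison is with capacity $(1+\delta)Q$ in general, and with $Q$ itself for equal demands. For fixed accuracy and a bounded number of distinct multiplicities, the time is $n^2$ up to polylogarithmic factors, and $\Omega(n^2)$ is necessary.

The result has limits. It uses the triangle inequality, which [19, Theorem 1] does not need. It does not claim a larger value than that theorem on every instance, although one can always keep the better of the two bounds. Finally, the polynomial factors in the running time are large, and we report no computational experiments.

## Appendix A. Construction of the Trees

*Proof of Lemma 2.* We use Bourgain's embedding [3] in the form given in [14]. The distances to $D'=O(\log^2n)$ suitably sampled subsets of $V$ define a map $\varphi:V\to\mathbb R^{D'}$. With probability at least $\frac12$, it satisfies

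$$\frac{d_{ij}}{D}\le\|\varphi(i)-\varphi(j)\|_\infty\le d_{ij}\quad\forall i,j\in V,\qquad\text{where }D=O(\log n).$$

Computing and checking $\varphi$ takes $O(n^2D')$ operations. We repeat until the check succeeds.

**Partitions.** Fix a level $\ell\in[0..L-1]$, and put $\gamma=2^\ell/(2D)$. In each coordinate $h$, sort the values $\varphi_h(i)$ and shrink to zero every gap shorter than $\gamma/n$. Call the new coordinate $\psi_h$. For all $i,j$, the difference $|\psi_h(i)-\psi_h(j)|$ is either zero or at least $\gamma/n$, and

$$|\varphi_h(i)-\varphi_h(j)|-\gamma\ \le\ |\psi_h(i)-\psi_h(j)|\ \le\ d_{ij}.$$

For each shift $s\in[0..n-1]$, partition $V$ according to the integer vector with coordinates $\lfloor\psi_h(i)/\gamma+s/n\rfloor$. Two vertices in the same class satisfy $d_{ij}<2D\gamma=2^\ell$.

Let $x=|\psi_h(i)-\psi_h(j)|/\gamma$. If $x=0$, coordinate $h$ never separates $i$ from $j$. Otherwise $x\ge1/n$. The separating shifts then correspond to distinct multiples of $1/n$ in an interval of length $x$, so there are at most $nx+1\le2nx$ of them. Summing over the coordinates, the fraction of shifts that separate $i$ from $j$ at level $\ell$ is at most $4DD'd_{ij}/2^\ell$.

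**Trees.** Fix a shift $s$. Let $\Pi_\ell$ be the common refinement of its partitions of levels $\ell,\dots,L-1$, and let $\Pi_L=\{V\}$. The classes of $\Pi_\ell$ have diameter less than $2^\ell$, so $\Pi_0$ consists of singletons.

For every class of $\Pi_\ell$ with $\ell<L$, join its smallest vertex to the smallest vertex of the enclosing class of $\Pi_{\ell+1}$, if the two differ. Every vertex except vertex 1 receives exactly one parent, which has a smaller index. We thus obtain a spanning tree $T_s$.

If $\ell$ is the highest level that separates $i$ from $j$, then

$$d_{T_s}(i,j)\le2\,(2+4+\dots+2^{\ell+1})<2^{\ell+3}.$$

Averaging over the shifts gives

$$\frac1n\sum_{s=0}^{n-1}d_{T_s}(i,j)\ \le\ \sum_{\ell=0}^{L-1}2^{\ell+3}\cdot\frac{4DD'd_{ij}}{2^\ell}\ =\ 32\,LDD'\,d_{ij}.$$

Each tree is built by sorting $n$ integer vectors at each of the $L$ levels, which gives the stated running time. □
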